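# Linear Submodular Maximization with Sample Complexity Independent of the Budget

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider maximizing a monotone submodular function $f=\sum_{i=1}^d w_iF_i$ when the features $F_i$ can be evaluated freely, the weights are unknown, and values of $f$ are observed with noise. Known polynomial-time algorithms use a number of samples that grows polynomially with the budget $\kappa$. We show that neither $\kappa$ nor the size of the ground set needs to appear. For every matroid and every fixed $\eta>0$, a polynomial-time algorithm finds a set of value $(1-1/e)f(OPT)-\epsilon$ from $\tilde O(d^{3+\eta}/\epsilon^2)$ noisy values. For every fixed ratio in $[1/2,1-1/e)$, a second polynomial-time algorithm uses $\tilde O(d\min\{d,\kappa\}/\epsilon^2)$ values, and we prove this optimal up to logarithms. The main tool is a general theorem: approximate stationarity can be achieved efficiently for all parameters in a confidence ellipsoid at once, with an error controlled by the uncertainty of function values rather than of gradients. It also gives dimension-free sample bounds for concave maximization.

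## 1 Introduction

A set function $f:2^U\to\mathbb R_{\ge0}$ is *submodular* if the marginal gain $f(S\cup\{j\})-f(S)$ of an item $j\notin S$ can only fall as $S$ grows. It is *monotone* if this gain is never negative. Given exact values, a monotone submodular function can be maximized to within a factor $1-1/e$ under a cardinality constraint (Nemhauser et al., 1978) or a matroid constraint (Calinescu et al., 2011). No better factor is possible with polynomially many evaluations (Nemhauser and Wolsey, 1978).

When values come from users or experiments, they are noisy and far more expensive than computation. Chen and Crawford (2024) asked how few noisy samples suffice when $f$ is linear in known features. We study the following form of their problem.

**Definition 1 (Linear Submodular Maximization, SM).** We are given a matroid of rank $\kappa$ on $U=[n]$, whose independent sets are called feasible, and an oracle for a map $F:2^U\to\mathbb R^d$. For an unknown $w\in\mathbb R^d$, the function $f(S)=\langle w,F(S)\rangle$ is nonnegative, monotone and submodular. A *sample* at $S$ returns $f(S)$ plus conditionally centered $R$-sub-Gaussian noise. The goal is to find, from few samples, a feasible set that competes with a best feasible set $OPT$.

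The original problem has a cardinality constraint, monotone submodular $F_i$, and $w\ge0$. We need none of these restrictions.

Only $d$ numbers are unknown, so one hopes for a sample complexity governed by $d$ alone. With unlimited time this holds, since every feasible set can be treated as an arm of a linear bandit. The known efficient algorithms instead determine each marginal gain to accuracy $\epsilon/\kappa$. When gaps are small, the bound of Chen and Crawford is of order at least $R^2d\kappa^2/\epsilon^2$ for the first greedy round alone. We show that efficiency does not require this dependence on $\kappa$.

The contributions are as follows.

(i) We give the algorithm Ellipsoidal Local Search (ELS). It runs in polynomial time and achieves $(1-1/e)f(OPT)-\epsilon$ with $\tilde O(R^2d^{3+\eta}/\epsilon^2)$ samples. The bound contains neither $n$ nor $\kappa$. It also bounds the *total* number of samples over any sequence of instances that share $w$.

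(ii) We give the algorithm Perturbed Continuous Greedy (PCG). For fixed $\alpha>0$, it runs in polynomial time and achieves $(1-1/e-\alpha)f(OPT)-\epsilon$ with $\tilde O(R^2d\min\{d,\kappa\}/\epsilon^2)$ samples.

(iii) We prove that $\Omega(R^2d\min\{d,\kappa\}/\epsilon^2)$ samples are necessary. This holds for the original problem, even at ratio $1/2$ and with unlimited time.

Thus the sample complexity is determined, up to logarithms, at every fixed ratio in $[1/2,1-1/e)$. At the ratio $1-1/e$ itself, the dependence on $\epsilon$ is optimal up to logarithms, but the dependence on $d$ remains open. For $\kappa\ge d$ the gap is $d^{1+\eta}$. The running times are polynomials of high degree, and we make no claim of practicality.

### 1.1 Related Work

Singla et al. (2016) and Chen et al. (2023) give PAC guarantees for noisy submodular maximization without linear structure. Recent full-bandit regret bounds (Wan and Zhang, 2026; Nikolaou and Terzi, 2026; Quinn and Aggarwal, 2026) are polynomial in $n$ and $\kappa$. Yue and Guestrin (2011) introduced the linear model, with feedback for each selected item. Foster and Rakhlin (2021) allow general model classes and observe one value per set. Their $(1-1/e)$-regret is of order $T^{2/3}$, multiplied by about $(n\kappa^2)^{2/3}$.

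The algorithms of Chen and Crawford consume noisy marginal gains. Each can be simulated by two noisy values, so their bounds apply to Definition 1. Our algorithms use values of whole sets, and our bounds do not apply to a learner restricted to marginal gains.

For a linear bandit with arm set $\mathcal X$, optimal designs find an $\epsilon$-best arm with $O(R^2d\min\{d,\log|\mathcal X|\}/\epsilon^2)$ samples (see Soare et al., 2014; Katz-Samuels et al., 2020; Maiti et al., 2026). These methods enumerate the arms or optimize linear functions over them exactly. Bandit algorithms that use only an approximation oracle assume that an exploration basis is supplied (Kakade et al., 2009; Hazan et al., 2018). None of these is available in SM. Dong et al. (2021) find local maxima in parametrized bandits with sample bounds free of the action dimension, but their bounds depend on smoothness constants. Here smoothness affects only the running time.

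Several ingredients below are borrowed.

- The potential in Section 3 is the non-oblivious potential of Filmus and Ward (2014), in the continuous form of Q. Zhang et al. (2022).
- Stationarity in expectation for a known vector field is an expected variational inequality (B. H. Zhang et al., 2025).
- We use Gaussian integration by parts (Stein, 1981), approachability (Blackwell, 1956), and a selection-bias bound in the style of Russo and Zou (2016).
- The identity between posterior covariance and the derivative of the posterior mean is classical, and underlies stochastic localization (Eldan, 2013).
- Polylogarithmically many rounds are known to suffice for maximization with exact values (Balkanski et al., 2019; Chekuri and Quanrud, 2019).

## 2 Preliminaries

We assume $\|F(S)\|\le1$ and $\|w\|\le1$, so that $0\le f\le1$. Other norm bounds reduce to this case by rescaling. This leaves $R/\epsilon$ unchanged, so those bounds enter the sample complexity only through logarithms. We take $\epsilon,\delta\in(0,1/2]$ and, without loss of generality, $R\ge\epsilon$. All singletons are feasible.

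Running time counts real arithmetic operations, random draws, and calls to the feature and independence oracles. We write $\|v\|_A=\sqrt{v^TAv}$ and use the Frobenius norm for matrices.

### 2.1 Motivating application: diversified recommendation

Let $G(j,i)\in[0,1]$ be the relevance of item $j$ to topic $i$. Let $F_i(S)=1-\prod_{j\in S}(1-G(j,i))$, and let $w$ describe a user's interests. Here $\|F(S)\|\le\sqrt d$ regardless of $n$ and $\kappa$. Our results say that the number of lists the user must rate depends on the number of topics. It does not depend on the length of the lists, the size of the catalogue, or how often the catalogue changes.

### 2.2 The continuous relaxation

Let $P\subseteq[0,1]^n$ be the matroid polytope. For $x\in P$, define a random set $\mathsf S(x)$ in one of two ways.

- For a cardinality constraint, fill $\kappa$ slots independently. Each slot takes item $j$ with probability $x_j/\kappa$ and otherwise stays empty.
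- For a general matroid, include each $j$ independently with probability $x_j$.

In the first case our algorithms sample only feasible sets. In the second they may sample infeasible ones. In both cases $\mathbb E|\mathsf S(x)|\le\kappa$. Put $\bar F(x)=\mathbb EF(\mathsf S(x))$ and $\bar f=\langle w,\bar F\rangle$. The following standard facts are checked in Appendix D.

**Lemma 1.** The map $\bar F$ is a polynomial, and the following hold on $P$.

(a) $\|\partial_j\bar F\|\le2$ and $\|\partial_j\partial_{j'}\bar F\|\le4$. With $2n$ evaluations of $F$ one obtains an unbiased estimate of the Jacobian $D\bar F(x)$ whose columns have norm at most 2.

(b) $0\le\nabla\bar f(x')\le\nabla\bar f(x)\le\mathbf 1$ whenever $x\le x'$.

(c) $\langle\nabla\bar f(x),\mathbf 1_{OPT}\rangle\ge f(OPT)-\bar f(x)$.

(d) In polynomial time, and without access to $f$, one can draw a feasible set $\mathsf{Round}(x)$ with $\mathbb Ef(\mathsf{Round}(x))\ge\bar f(x)$.

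### 2.3 Concentration of estimates of the weight vector

After samples $r_1,r_2,\dots$ at adaptively chosen sets $S_1,S_2,\dots$, let
$$V=I+\frac1{R^2}\sum_tF(S_t)F(S_t)^T,\qquad \hat w=\frac1{R^2}V^{-1}\sum_tr_tF(S_t),\qquad \beta=1+\sqrt{2\ln(2/\delta)+\ln\det V}.\tag{1}$$

**Proposition 1** (Abbasi-Yadkori et al., 2011, Theorem 2). With probability at least $1-\delta/2$, we have $\|\hat w-w\|_V\le\beta$ at all times.

On this event, $\langle\hat w,F(S)\rangle$ differs from $f(S)$ by at most the *width* $\sigma(S)=\beta\|F(S)\|_{V^{-1}}$.

We also use fixed designs. For $\mu\in(0,1]$ and a list $\mathcal L$ of sets, let $A=\mu I+\sum_{S\in\mathcal L}F(S)F(S)^T$. Call a set $S$ *new* if $\|F(S)\|_{A^{-1}}>1$.

**Proposition 2.** A list built by adding new sets one at a time has length $O(d\ln(2/\mu))$. Sample each $S\in\mathcal L$ exactly $N_0$ times, let $\bar r_S$ be the mean, and put $\tilde w=A^{-1}\sum_S\bar r_SF(S)$. For each $v$ fixed before sampling, with probability at least $1-\delta'$,
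$$|\langle\tilde w-w,v\rangle|\le\Big(\sqrt\mu+R\sqrt{2\ln(2/\delta')/N_0}\Big)\|v\|_{A^{-1}}.$$

## 3 The Local Search Algorithm

**Algorithm overview.** Each iteration of ELS builds a polynomial-size list of sets without taking any samples. With high probability, the list contains either a good solution or a set of large width. If some listed set has large width, ELS samples it once. Otherwise ELS returns the feasible listed set that looks best.

Fix $\eta\in(0,1]$ and put $K=2d^{(1+\eta)/2}$. Define
$$\Phi(x)=\int_{\epsilon/8}^1\frac{e^{t-1}}t\,\bar F(tx)\,dt,\qquad c=\int_{\epsilon/8}^1\frac{e^{t-1}}t\,dt\le\ln\frac8\epsilon,\qquad \sigma_0=\frac{\epsilon}{16K\ln(8/\epsilon)}.$$

> **Algorithm 1: Ellipsoidal Local Search (ELS)**
>
> For $i=1,2,\dots$:
> 1. Compute $V,\hat w,\beta$ from (1), and start an empty list.
> 2. Repeat the following $\lceil2(\beta/\sigma_0)^4\ln(4i^2/\delta)\rceil$ times, independently. Draw $X$ by Theorem 2 below, with $C=\beta V^{-1/2}$ and $\tau=\epsilon/8$. Draw $t\in[\epsilon/8,1]$ with density $e^{t-1}/(ct)$. Add $\mathsf S(tX)$ and $\mathsf{Round}(X)$ to the list.
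> 3. If some listed set has $\sigma(S)>\sigma_0$, sample one such set once and continue.
> 4. Otherwise return the feasible listed set that maximizes $\langle\hat w,F(S)\rangle$.

**Technical challenges.** We cannot make the widths of all sets small, because we cannot even find the span of the features. For example, one feature may be $\min\{|S|,\kappa\}$, and another may be the same function lowered by $1/2$ on one hidden set of size $\kappa$. So $OPT$ may have large width when the algorithm stops. In addition, $\langle\hat w,F\rangle$ need not be submodular.

The natural substitute is a local certificate. A stationary point of $\langle w,\Phi\rangle$ has ratio $1-1/e$, up to a small additive error (Lemma 3). But stationarity concerns a sum of $\kappa$ marginal gains, whose uncertainty can be $\kappa$ times that of a value.

We avoid estimating this sum. Write $w=\hat w+Cb$ with $\|b\|\le1$, and let $y$ be the comparator. Imagine that $(b,y)$ has a known prior, simulate an observation $g\sim N(\rho b,I)$, and choose $x(g)=\mathbb E[y\mid g]$. The posterior covariance of $y$ and $b$ is $\rho^{-1}Dx(g)$. The expected violation of stationarity is therefore essentially the divergence of $g\mapsto\rho^{-1}C^T\Phi(x(g))$. Integration by parts bounds it by the *values* of $C^T\Phi$.

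Online learning in Gaussian $L^2$ then removes the prior. The simulated noise damps Hermite degree $r$ by $\rho^r$. With $\rho\approx d^{-\eta/2}$, only polynomially many coefficients matter, and the learning can be done efficiently.

**Theoretical guarantees.** The proofs of the next three statements are in Appendix A.

**Theorem 1.** Let $\ell=\ln(2d\ln(2/\delta)/\epsilon)$. With probability at least $1-\delta$, the following hold.

1. ELS returns a feasible $S$ with $f(S)\ge(1-e^{-1})f(OPT)-\epsilon$.
2. The number of samples is
$$O\!\left(\frac{R^2\,d^{2+\eta}\,(d+\ln(1/\delta))\,\ell^4}{\epsilon^2}\right).\tag{2}$$
3. For fixed $\eta$, the running time is polynomial in $n,d,R,1/\epsilon$ and $\ln(1/\delta)$.

The main step is the following theorem, which does not involve submodularity.

**Theorem 2 (Stationarity from values).** Let $M\ge1$, and let $P\subset\mathbb R^n$ be any compact convex set in the ball of radius $M$, with a linear optimization oracle. Let $\Phi:\mathbb R^n\to\mathbb R^d$ be continuously differentiable, with $D\Phi$ being $M$-Lipschitz on $P$. Suppose that unbiased estimates of $\Phi(x)$ and $D\Phi(x)$, of norm at most $M$, are available for $x\in P$. Let $\hat w\in\mathbb R^d$ and $C\in\mathbb R^{d\times d}$ have norm at most $M$, and let $\tau\in(0,1/2]$.

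In time $(ndM/\tau)^{O(1/\eta)}$ one can draw a random $X\in P$ with the following property. For every $b$ with $\|b\|\le1$ there is a function $\omega\ge0$ of the algorithm's random choices, with $\mathbb E\omega=1$ and $\mathbb E\omega^2\le2$, such that for every $y\in P$,
$$\mathbb E\big[\omega\,\langle\hat w+Cb,\;D\Phi(X)(y-X)\rangle\big]\le K\,\Big(\mathbb E\big[\omega\,\|C^T\Phi(X)\|^2\big]\Big)^{1/2}+\tau .$$

The factor $K=2d^{(1+\eta)/2}$ depends on neither $n$ nor $M$.

**Corollary 3.** Each statement holds with probability at least $1-\delta$.

1. Run ELS on any adaptively chosen sequence of SM instances with the same $w$, keeping its samples and its counter $i$ between instances. Then every output satisfies Theorem 1(1), and the total number of samples is at most (2).
2. Suppose $R\le1$, and that in each of $T$ rounds such an instance arrives with a cardinality constraint. The learner plays one feasible set and sees its noisy value. A polynomial-time learner has $(1-1/e)$-regret $\tilde O(d^{1+\eta/3}T^{2/3})$, independently of $n$ and $\kappa$.
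3. Let $P$ and $\Phi$ be as in Theorem 2, with $\Phi$ exactly computable and $\|\Phi\|\le1$ on $P$. Suppose $\|w\|\le1$ and $\langle w,\Phi\rangle$ is concave on $P$. Then an $\epsilon$-maximizer can be found in polynomial time, using at most (2) noisy values.

## 4 Continuous Greedy with Adaptive Smoothing

ELS guards against every vector in the confidence ellipsoid, which costs a factor of about $d$. If we give up $\alpha$ in the ratio, polylogarithmically many gradient estimates suffice. Each can then use fresh samples, and this factor disappears.

Let $m=\min\{d,\,2+2\kappa\ln(n+1)\}$. In this section $\tilde O$ hides powers of $\ln(nd/(\alpha\gamma\epsilon\delta))$. The subroutine below finds a small random perturbation of the current point after which all marginal gains can be estimated together.

**Lemma 2 (Adaptive smoothing).** Let $\gamma\in(0,1)$, and let $X$ be an efficiently samplable random point of $(1-\gamma)P$. A polynomial-time procedure takes $\tilde O(R^2dm/(\gamma\epsilon)^2)$ samples. It returns a vector $u\in\mathbb R^n$ and the law of a finitely supported point $Z\in\gamma P$, independent of $X$. With probability at least $1-\delta$, the vector $\Delta=\mathbb E\nabla\bar f(X+Z)$ satisfies
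$$u\ge\Delta\qquad\text{and}\qquad\langle u-\Delta,y\rangle\le\epsilon\quad\text{for all }y\in P.$$

PCG maintains the law of a random point, represented as a sum of independent terms. Its parameters are
$$\epsilon_1=\frac\epsilon8,\quad\zeta=\frac{\alpha}{8\ln(n+1)},\quad T=\Big\lceil\frac{4\ln(\kappa/\epsilon_1)}{\alpha\zeta}\Big\rceil,\quad s=\frac{1-\alpha/4}T,\quad\gamma=\frac{\alpha}{4(T+1)}.$$

> **Algorithm 2: Perturbed Continuous Greedy (PCG)**
>
> Set $X_1=0$ and $u_0=\mathbf 1$. For $t=1,\dots,T+1$:
> 1. Apply Lemma 2 to $X_t$, with accuracy $\epsilon_1$ and failure probability $\delta/(2T+2)$, to get $u$ and $Z_t$. Put $Y_t=X_t+Z_t$.
> 2. Set $u_t=\min\{u_{t-1},\max\{u,\epsilon_1/\kappa\}\}$, coordinatewise.
> 3. If $t\le T$, find $y_t\in P$ within $\ell_1$-distance $\epsilon_1$ of the maximizer over $P$ of $\sum_ju_{t,j}\,y_j^{1-\zeta}$. Put $X_{t+1}=Y_t+sy_t$.
>
> Draw $\lceil2\epsilon_1^{-1}\ln(4/\delta)\rceil$ independent copies of $\mathsf{Round}(Y_{T+1})$. Estimate their values to accuracy $\epsilon_1$ by Proposition 2, and return the one with the best estimate.

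**Theorem 4.** Let $\alpha\in(0,1/2]$. PCG runs in time polynomial in $n,d,R,1/\alpha,1/\epsilon$ and $\ln(1/\delta)$, and the following hold.

1. With probability at least $1-\delta$, it returns a feasible $S$ with $f(S)\ge(1-e^{-1}-\alpha)f(OPT)-\epsilon$.
2. It takes $\tilde O\big(R^2d\min\{d,\kappa\}/(\alpha^8\epsilon^2)\big)$ samples.

The proofs are in Appendix B. We have not optimized the power of $\alpha$.

## 5 Lower Bound

**Theorem 5.** Let $d\ge800$, $\kappa\ge1$ and $\epsilon\le1/(10\sqrt d)$. There are monotone submodular features $F_1,\dots,F_d$ on at most $d\kappa$ items with the following property. Suppose an algorithm takes at most $N$ samples, at arbitrary sets, with $N(0,R^2)$ noise. Suppose that for every $w\ge0$ with $\|w\|\le1$ it returns a set with $|S|\le\kappa$, and that $f(S)\ge\frac12f(OPT)-\epsilon$ with probability at least $2/3$. Then
$$N=\Omega\big(R^2d\min\{d,\kappa\}/\epsilon^2\big).$$

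The proof, in Appendix C, uses the block structure familiar from combinatorial linear bandits (Cohen et al., 2017; Maiti et al., 2026). The features saturate, so that large infeasible sets give no advantage.

# Appendix

## A Appendix for Section 3

### A.1 Proof of Theorem 2

Put $\rho=\frac12d^{-\eta/2}$, so that $K=\sqrt d/\rho$, and put $H=C^T\Phi$. Let $g,g'$ be independent standard Gaussian vectors in $\mathbb R^d$. Let $\mathcal H$ be the Hilbert space of maps $z:\mathbb R^d\to\mathbb R\times\mathbb R^n$ with $\|z\|^2=\mathbb E\|z(g)\|^2<\infty$. The Gaussian noise operator and its derivatives are
$$\mathcal Tz(g)=\mathbb E_{g'}\,z\big(\rho g+\sqrt{1-\rho^2}\,g'\big),\qquad\partial_i\mathcal Tz(g)=\frac{\rho}{\sqrt{1-\rho^2}}\,\mathbb E_{g'}\,g_i'\,z\big(\rho g+\sqrt{1-\rho^2}\,g'\big).$$
These are bounded operators on $\mathcal H$. The orthonormal Hermite polynomials $h_\nu$, indexed by $\nu\in\mathbb N^d$, satisfy
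$$\mathcal Th_\nu=\rho^{|\nu|}h_\nu,\qquad\partial_ih_\nu=\sqrt{\nu_i}\,h_{\nu-\mathbf 1_i},\qquad\mathbb E\big[\|g\|^2h_\nu(g)^2\big]=d+2|\nu|.\tag{3}$$

Let $\mathcal K=\{(a,ay):a\ge0,\ y\in P\}$, a closed convex cone, and let $\Pi$ be Euclidean projection onto it. Fix $y_0\in P$ and $z_0=(1,y_0)$. For a polynomial $\theta\in\mathcal H$, define
$$z_\theta=z_0+\Pi\circ\theta,\qquad(a,v)=\mathcal Tz_\theta,\qquad x_\theta=v/a.$$
Then $a\ge1$, and $x_\theta$ takes values in $P$. The functions $a,v,x_\theta$ are continuously differentiable, and they and their derivatives grow at most polynomially.

**Step 1: two identities.** Let $x:\mathbb R^d\to P$ be measurable. For $z\in\mathcal H$, write $(a,v)=\mathcal Tz$ and define the linear functional
$$\Lambda_x(z)=\mathbb E\Big[\langle\hat w,D\Phi(x)(v-ax)\rangle+\frac1\rho\sum_{i=1}^d\Big(\langle\nabla H_i(x),\,\partial_iv-(\partial_ia)x\rangle+(\partial_ia-g_ia)H_i(x)\Big)\Big].$$
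Here $a,v,x$ are evaluated at $g$.

First take $z=z_\theta$ and $x=x_\theta$. Then $v=ax$, so the first term vanishes and $\partial_iv-(\partial_ia)x=a\,\partial_ix$. The $i$-th summand becomes $(\partial_i-g_i)\big(a\cdot(H_i\circ x)\big)$, which has mean zero by Gaussian integration by parts. Hence
$$\Lambda_{x_\theta}(z_\theta)=0.\tag{4}$$

Next fix $b$ with $\|b\|\le1$ and $y\in P$. Let $L_b(g)=\exp(\langle b,g\rangle-\|b\|^2/2)$ and $z^*=L_b\cdot(1,y)$. This map takes values in $\mathcal K$, and $\|z^*\|\le2(1+M)$. Since $\mathcal TL_b=L_{\rho b}$ and $\partial_iL_{\rho b}=\rho b_iL_{\rho b}$, every $x$ satisfies
$$\Lambda_x(z^*)=\mathbb E\Big[L_{\rho b}\Big(\langle\hat w+Cb,\,D\Phi(x)(y-x)\rangle-\tfrac1\rho\langle g-\rho b,\,H(x)\rangle\Big)\Big].\tag{5}$$

**Step 2: the functional has nearly low degree.** Collecting terms gives
$$\Lambda_x(z)=\langle u_0,\mathcal Tz\rangle+\sum_i\langle u_i,\partial_i\mathcal Tz\rangle,$$
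where
$$u_0=\Big(-\langle\hat w,D\Phi(x)x\rangle-\tfrac1\rho\langle g,H(x)\rangle,\ D\Phi(x)^T\hat w\Big),\qquad u_i=\tfrac1\rho\Big(H_i(x)-\langle\nabla H_i(x),x\rangle,\ \nabla H_i(x)\Big).$$
View $u=(u_0,\dots,u_d)$ as a function of $(g,x)$. For some $B$ polynomial in $d$ and $M$, both its norm and its Lipschitz constant in $x$ are at most $B(1+\|g\|)$. It is linear in $(\Phi(x),D\Phi(x))$, so it has an unbiased estimate with the same norm bound. Its $L^2$ norm is at most $G=B(1+\sqrt d)$.

Suppose $z$ has Hermite coefficients $\hat z(\nu)$ only in degrees at least $r$. By Cauchy–Schwarz, (3), and the inequality $(1+k)\rho^k\le1$ for integers $k\ge0$,
$$\Lambda_x(z)^2\le G^2\sum_\nu(1+|\nu|)\rho^{2|\nu|}\|\hat z(\nu)\|^2\le G^2\rho^r\|z\|^2.$$
Therefore $\Lambda_x(z)=\langle\lambda_x,z\rangle$ for some $\lambda_x\in\mathcal H$ with $\|\lambda_x\|\le G$. The part of $\lambda_x$ of degree at least $r$ has norm at most $G\rho^{r/2}$. By (3), the coefficients of $\lambda_x$ are
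$$\hat\lambda_x(\nu)=\rho^{|\nu|}\Big(\mathbb E[u_0h_\nu]+\sum_i\sqrt{\nu_i}\,\mathbb E[u_ih_{\nu-\mathbf 1_i}]\Big).\tag{6}$$

Set $T=\lceil(4(1+M)(G+M+3)/\tau)^2\rceil$. Let $r$ be the least integer with $G\rho^{r/2}\le1/(2T)$. Because $(d+1)^{\eta/2}\le1/\rho$, the number of indices of degree less than $r$ is at most
$$(d+1)^{r-1}\le\rho^{-2(r-1)/\eta}\le(2GT)^{4/\eta}.$$
Below, "efficiently" means in time $(ndM/\tau)^{O(1/\eta)}$.

**Step 3: computation.** Let $\theta$ have degree less than $r$ and norm at most $GT$. We show how to do two things efficiently.

*(i) Given a standard Gaussian $g$, compute $\tilde x\in P$ for which $\mathbb E\|\tilde x-x_\theta(g)\|^2$ is below any prescribed inverse polynomial.*

For a vector $p$, the projection $\Pi p$ lies in $\mathcal K\cap\{a\le\|p\|\}$. This set has diameter $O(M\|p\|)$ and a linear optimization oracle. So $O(M^2k)$ Frank–Wolfe steps give a point $\tilde\Pi p\in\mathcal K$ within distance $\|p\|/\sqrt k$ of $\Pi p$.

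Let $(\tilde a,\tilde v)$ be the average of $z_0+\tilde\Pi\theta(\rho g+\sqrt{1-\rho^2}g')$ over $k$ independent draws of $g'$. The argument of $\theta$ is standard Gaussian. Thus the root mean square distance from $(\tilde a,\tilde v)$ to $(a,v)=\mathcal Tz_\theta(g)$ is at most $2\|\theta\|/\sqrt k$. Put $\tilde x=\tilde v/\tilde a\in P$. Since $\tilde a\ge1$ and
$$\tilde x-x_\theta=\big((\tilde v-v)-(\tilde a-a)x_\theta\big)/\tilde a,$$
the root mean square error of $\tilde x$ is at most $2(1+M)GT/\sqrt k$.

*(ii) Compute a polynomial $\tilde\lambda$ of degree less than $r$ with $\|\tilde\lambda\|\le G$ and $\mathbb E\|\tilde\lambda-\lambda_{x_\theta}\|^2\le T^{-2}$.*

Estimate the expectations in (6), for $|\nu|<r$, by independent trials. Each trial uses $\tilde x$ in place of $x_\theta(g)$, and the unbiased estimate of $u$. By (3), one trial has root mean square at most $B'=B(1+\sqrt{d+2r})$. By Cauchy–Schwarz, its bias is at most $B'(\mathbb E\|\tilde x-x_\theta\|^2)^{1/2}$.

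Hence all these coefficients can be estimated efficiently with total root mean square error $1/(2T)$. The omitted degrees contribute at most $1/(2T)$. Finally, project the estimate onto the ball of radius $G$, which does not increase the error.

**Step 4: the iteration.** Set $\theta_1=0$. For $t=1,\dots,T$, write $x_t=x_{\theta_t}$ and $\lambda_t=\lambda_{x_t}$. Compute $\tilde\lambda_t$ by (ii), and set $\theta_{t+1}=\theta_t+\tilde\lambda_t$. Then $\|\theta_t\|\le GT$ throughout.

For vectors $p$ and $p'$, we have $\|\Pi(p+p')\|\le\|\Pi p+p'\|$. Indeed, $\|\Pi(p+p')\|$ is the distance from $p+p'$ to the polar cone, and the polar cone contains $p-\Pi p$. Applying this pointwise,
$$\|\Pi\theta_{t+1}\|^2\le\|\Pi\theta_t\|^2+2\langle\tilde\lambda_t,\Pi\theta_t\rangle+G^2.$$
By (4), $\langle\lambda_t,\Pi\theta_t\rangle=-\langle\lambda_t,z_0\rangle\le G(1+M)$. By (ii), $\mathbb E\langle\tilde\lambda_t-\lambda_t,\Pi\theta_t\rangle\le G$. Summing over $t$ gives
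$$\mathbb E\|\Pi\theta_{T+1}\|^2\le T(G+M+2)^2.$$
Since $z^*$ takes values in $\mathcal K$, we have $\langle\theta_{T+1},z^*\rangle\le\langle\Pi\theta_{T+1},z^*\rangle$. It follows that
$$\frac1T\sum_t\mathbb E\Lambda_{x_t}(z^*)\le\|z^*\|\Big(\frac{G+M+2}{\sqrt T}+\frac1T\Big)\le\frac\tau2.\tag{7}$$

The algorithm draws $t$ uniformly from $[T]$ and a fresh Gaussian $g$. It outputs the approximation $X$ of $x_t(g)$ given by (i). It never uses $b$ or $y$.

Let $\omega=L_{\rho b}(g)$. Then $\mathbb E\omega=1$, $\mathbb E\omega^2\le e^{1/4}$, and $\mathbb E[\omega\|g-\rho b\|^2]=d$. The integrand in (5) is Lipschitz in $x$, with constant $\omega(1+\|g\|)$ times a polynomial in $d$ and $M$. Also $\mathbb E[\omega^2(1+\|g\|)^2]=O(d)$. So an inverse polynomial accuracy in (i) ensures that replacing $x_t(g)$ by $X$ changes the expectation by at most $\tau/2$. Now (5) and (7) give
$$\mathbb E\big[\omega\langle\hat w+Cb,D\Phi(X)(y-X)\rangle\big]\le\frac1\rho\mathbb E\big[\omega\langle g-\rho b,H(X)\rangle\big]+\tau\le\frac{\sqrt d}\rho\big(\mathbb E[\omega\|H(X)\|^2]\big)^{1/2}+\tau.\qquad\blacksquare$$

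### A.2 Proof of Theorem 1

Write $f^*=(1-e^{-1})f(OPT)$.

**Lemma 3.** For every $x\in P$,
$$f^*-\bar f(x)\le\langle w,D\Phi(x)(\mathbf 1_{OPT}-x)\rangle+\epsilon/8.$$

*Proof.* Let $t_0=\epsilon/8$ and $\varphi(t)=\bar f(tx)$. We have $D\Phi(x)=\int_{t_0}^1e^{t-1}D\bar F(tx)\,dt$. By Lemma 1(c), the inner product is at least
$$\int_{t_0}^1e^{t-1}\big(f(OPT)-\varphi(t)-\varphi'(t)\big)dt=(1-e^{t_0-1})f(OPT)-\varphi(1)+e^{t_0-1}\varphi(t_0).$$
Now use $\varphi\ge0$, $f\le1$ and $e^{t_0-1}\le e^{-1}+t_0$. ∎

Call a feasible set *good* if its value is at least $f^*-\epsilon/2$. Call a set *wide* if $\sigma(S)>\sigma_0$.

**Lemma 4.** Suppose $\|\hat w-w\|_V\le\beta$. Each repetition of Step 2 of ELS lists a good set or a wide set with probability at least $p_0=\frac12(\sigma_0/\beta)^4$.

*Proof.* We have $w=\hat w+Cb$ with $\|b\|\le1$, and $\|\hat w\|\le1+\beta$. By Lemma 1(a), Theorem 2 applies with $M$ polynomial in $n,d,\beta$ and $1/\epsilon$. Let $\omega$ be its weight for this $b$.

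Suppose $\mathsf S(tX)$ is wide with probability less than $p_0$. Note that $\Phi(X)=c\,\mathbb E[F(\mathsf S(tX))\mid X,\omega]$ and $\|C^TF(S)\|=\sigma(S)\le\beta$. Jensen's inequality and Cauchy–Schwarz give
$$\mathbb E\big[\omega\|C^T\Phi(X)\|^2\big]\le c^2\,\mathbb E\big[\omega\,\sigma(\mathsf S(tX))^2\big]\le c^2\big(\sigma_0^2+\beta^2\sqrt{2p_0}\big)=2c^2\sigma_0^2.$$
By Lemma 1(d), Lemma 3 and Theorem 2,
$$\mathbb E\big[\omega f(\mathsf{Round}(X))\big]\ge f^*-\frac\epsilon8-\sqrt2Kc\sigma_0-\frac\epsilon8\ge f^*-\frac{3\epsilon}8.$$
The variable $f(\mathsf{Round}(X))-f^*+\epsilon/2$ is at most 2, and it is negative unless the set is good. If $p$ is the probability that the set is good, then $\epsilon/8\le2\sqrt{2p}$. Hence $p\ge\epsilon^2/512\ge p_0$. ∎

*Correctness.* By Lemma 4, the probability that the confidence bound holds in iteration $i$ while its list has neither a good nor a wide set is at most $\delta/(4i^2)$. These probabilities sum to less than $\delta/2$. Together with Proposition 1, this shows that with probability at least $1-\delta$ the confidence bound always holds and every list has a good or a wide set. Assume this event.

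When ELS returns, no listed set is wide, so some listed set is good. All listed values are estimated to within $\sigma_0$. The output therefore has value at least $f^*-\epsilon/2-2\sigma_0\ge f^*-\epsilon$.

*Samples.* Suppose $N$ samples have been taken. Let $D=\ln\det V$, and let $\beta$ have its current value, which is its largest so far. Each sample multiplied $\det V$ by at least $1+\sigma_0^2/(\beta R)^2$. Since $\sigma_0\le\beta R$, this gives $N\le2R^2\beta^2D/\sigma_0^2$. We also have
$$D\le d\ln(1+N/R^2),\qquad\beta^2\le2+4\ln(2/\delta)+2D.$$
So $x=N/R^2$ satisfies
$$x=O\Big(\sigma_0^{-2}\,d\ln(1+x)\,\big(d\ln(1+x)+\ln(2/\delta)\big)\Big).$$
This forces $\ln(1+x)=O(\ell)$. Substituting $\sigma_0^{-2}=O(d^{1+\eta}\ell^2/\epsilon^2)$ gives (2).

*Time.* Every iteration except the last takes a sample, and $\beta^2=O(d\ell+\ln(1/\delta))$. So the number of iterations and the cost of each are polynomial. ∎

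### A.3 Proof of Corollary 3

For part 1, Proposition 1 allows adaptively chosen features, and Lemma 4 is applied conditionally on the past. The sample count uses only that each sampled feature vector is wide and has norm at most 1. So the proof above applies unchanged.

For part 2, take $R=1$ and run one iteration of ELS in each round. Play the set that it samples or returns. A round with a sample costs at most 1, and any other round costs at most $\epsilon$. The regret is at most (2) plus $\epsilon T$. Choose $\epsilon=d^{1+\eta/3}T^{-1/3}$. If this exceeds $1/2$, the claim is trivial.

For part 3, list the points $X$ themselves, with $\Phi$ as the feature map, and let $f^*$ be the maximum value. For a maximizer $y$, concavity gives $f^*-\langle w,\Phi(x)\rangle\le\langle w,D\Phi(x)(y-x)\rangle$. This replaces Lemma 3, and the rest of the proof holds with $c=1$. ∎

## B Appendix for Section 4

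### B.1 Proof of Lemma 2

Put
$$\Gamma=\sqrt{2\ln(8\kappa/\sqrt\mu)},\qquad W=3\Gamma\sqrt m/\gamma,$$
where $\mu\le1$ is the largest power of $1/2$ for which $\sqrt\mu\le\epsilon/(8W)$. Then $1/\mu$ is polynomially bounded. We first construct $Z$ and a design $\mathcal L$ without taking samples.

**The construction.** Let $\Xi$ be the set of $d\times n$ matrices $\xi$ whose vector of column norms $(\|\xi_j\|)_j$ lies in $P$. It is convex, because $P$ is convex and down-closed. For any matrix $J$,
$$\max_{\xi\in\Xi}\langle\xi,A^{-1/2}J\rangle=\max_{y\in P}\sum_jy_j\|J_j\|_{A^{-1}},\tag{8}$$
and the matroid greedy algorithm finds a maximizer.

For $\xi\in\Xi$ and $g\in\mathbb R^d$, define $z(\xi,g)\in\gamma P$ by
$$z_j(\xi,g)=\frac\gamma2\|\xi_j\|\Big(1+\operatorname{clip}\frac{\langle\xi_j,g\rangle}{\Gamma\|\xi_j\|}\Big).$$
Here clip truncates to $[-1,1]$, and $z_j=0$ if $\xi_j=0$.

Start with $\mathcal L$ empty. An *attempt* runs the online learner of Lemma 6 on $\Xi$ for $Q$ steps, with $A$ fixed. Step $l$ is as follows.

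1. The learner proposes $\xi^l$.
2. Draw $g^l\sim N(0,I)$ and a fresh copy $X^l$ of $X$. Put $z^l=z(\xi^l,g^l)$.
3. Draw $S^l=\mathsf S(X^l+z^l)$, and the estimate $J^l$ of $D\bar F(X^l+z^l)$ from Lemma 1(a).
4. Give the learner the reward function $\xi\mapsto\langle\xi,A^{-1/2}J^l\rangle$.

If some $S^l$ is new, add one such set to $\mathcal L$ and begin another attempt. Otherwise accept, let $Z$ be uniform on $z^1,\dots,z^Q$, and put $\hat J=\frac1Q\sum_lJ^l$. By Proposition 2, there are $O(d\ln(2/\mu))$ attempts.

**The reward in one step.** Condition on the past and drop the superscript $l$. Let $\Psi(z)=\mathbb E\bar F(X+z)$, and let $p$ be the probability that $S$ is new. Gaussian integration by parts for the Lipschitz map $g\mapsto A^{-1/2}\Psi(z(\xi,g))$ gives
$$\mathbb E\langle g,A^{-1/2}F(S)\rangle=\frac\gamma{2\Gamma}\,\mathbb E\sum_j\mathbf 1\big[|\langle\xi_j,g\rangle|<\Gamma\|\xi_j\|\big]\,\langle\xi_j,A^{-1/2}\partial_j\Psi(z)\rangle.$$
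Removing the indicators changes the expected sum by at most $\kappa\cdot2\mu^{-1/2}\cdot2e^{-\Gamma^2/2}=1/2$. Therefore
$$\mathbb E\langle\xi,A^{-1/2}J\rangle\le\frac{2\Gamma}\gamma\,\mathbb E\langle g,A^{-1/2}F(S)\rangle+\frac12.$$

By Cauchy–Schwarz, new sets contribute at most $\sqrt{dp/\mu}$ to the expectation on the right. Let $v(S)=A^{-1/2}F(S)$ if $S$ is not new, and $v(S)=0$ otherwise. Then $\|v(S)\|\le1$, so $\mathbb E\langle g,v(S)\rangle\le\sqrt d$.

For a second bound, note that for every $\lambda>0$,
$$\lambda\langle g,v(S)\rangle-|S|\ln(n+1)\le\ln\sum_{S'\subseteq U}(n+1)^{-|S'|}e^{\lambda\langle g,v(S')\rangle}.$$
Since $\sum_{S'}(n+1)^{-|S'|}\le e$, Jensen's inequality bounds the mean of the right side by $1+\lambda^2/2$. Using $\mathbb E|S|\le\kappa$ and optimizing $\lambda$ gives $\mathbb E\langle g,v(S)\rangle\le\sqrt{2+2\kappa\ln(n+1)}$. In all,
$$\mathbb E\langle\xi,A^{-1/2}J\rangle\le\frac{2\Gamma}\gamma\Big(\sqrt m+\sqrt{dp/\mu}\Big)+\frac12.\tag{9}$$

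**The accepted attempt.** Write $p_l$ for the value of $p$ in step $l$. The following are martingale difference sequences with polynomially bounded terms:

- the learner's rewards minus their conditional means;
- $\mathbf 1[S^l\text{ is new}]-p_l$;
- each entry of $J^l-D\Psi(z^l)$.

Apply Azuma's inequality, with a union bound over these sequences and over all attempts. With probability at least $1-\delta/2$, each of their averages is at most a fixed polynomial times $Q^{-1/2}$ in absolute value. In the accepted attempt no set is new, so $\frac1Q\sum_lp_l$ obeys the same bound. The learner's average regret is at most a fixed polynomial times $Q^{-1/4}$.

Average (9) over the steps, using concavity of the square root, and apply (8). For a polynomially large $Q$ we obtain
$$\max_{y\in P}\sum_jy_j\|\hat J_j\|_{A^{-1}}\le\frac{2\Gamma\sqrt m}\gamma+1\le W,\qquad\big\|\hat J_j-\mathbb E\,\partial_j\Psi(Z)\big\|\le\frac\epsilon{4\kappa}\ \text{ for all }j.\tag{10}$$

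**Sampling.** Apply Proposition 2 with $N_0=\lceil128R^2W^2\ln(4n/\delta)/\epsilon^2\rceil$. With probability at least $1-\delta/2$, every $j$ satisfies $|\langle\tilde w-w,\hat J_j\rangle|\le\frac\epsilon{4W}\|\hat J_j\|_{A^{-1}}$. Return
$$u_j=\langle\tilde w,\hat J_j\rangle+\frac\epsilon{4W}\|\hat J_j\|_{A^{-1}}+\frac\epsilon{4\kappa}.$$
Since $\Delta_j=\langle w,\mathbb E\,\partial_j\Psi(Z)\rangle$, the second part of (10) gives
$$0\le u_j-\Delta_j\le\frac\epsilon{2W}\|\hat J_j\|_{A^{-1}}+\frac\epsilon{2\kappa}.$$
The first part of (10) then gives $\langle u-\Delta,y\rangle\le\epsilon$ on $P$. The number of samples is $|\mathcal L|N_0=\tilde O(R^2dm/(\gamma\epsilon)^2)$. ∎

### B.2 Proof of Theorem 4

Let $q=1-\zeta\ge1/2$ and $\psi(u)=\max_{y\in P}\sum_ju_jy_j^q$. The next lemma shows that a direction remains good after the gradient falls, unless $\psi$ also falls.

**Lemma 5.** Let $0<u'\le u$ coordinatewise, and let $y$ attain $\psi(u)$. Then
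$$\langle u',y\rangle\ge n^{-2\zeta}\big(\psi(u')/\psi(u)\big)^{1/\zeta}\,\psi(u').$$

*Proof.* Every $y_j$ is positive, since $t^q$ has infinite slope at 0 and $P$ contains a positive vector. First-order optimality gives $\sum_ju_jy_j^{q-1}y_j'\le\psi(u)$ for every $y'\in P$. By Hölder's inequality,
$$\sum_ju_j'(y_j')^q=\sum_j\big(u_j'y_j^{q-1}y_j'\big)^q\big(u_j'y_j^q\big)^\zeta\le\psi(u)^q\Big(\sum_ju_j'y_j^q\Big)^\zeta.$$
Singletons are feasible, so $\sum_ju_j'\le n\psi(u')$. A second use of Hölder's inequality gives $\sum_ju_j'y_j^q\le\langle u',y\rangle^q(n\psi(u'))^\zeta$. Hence
$$\psi(u')^{1-\zeta^2}\le\psi(u)^q\,\langle u',y\rangle^{q\zeta}\,n^{\zeta^2}.$$
Raise this to the power $1/(q\zeta)$, and use $1-\zeta^2=q(1+\zeta)$ and $1/q\le2$. ∎

We now prove the theorem. Since $sT+\gamma(T+1)=1$, every $X_t$ lies in $(1-\gamma)P$. With probability at least $1-\delta/2$, all calls to Lemma 2 succeed. Fix such a run. Expectations below are over the independent points $Z_1,Z_2,\dots$ only.

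Let $\Delta_t=\mathbb E\nabla\bar f(Y_t)$. We have $Y_{t+1}\ge Y_t$, so Lemma 1(b) gives $\mathbf 1\ge\Delta_1\ge\Delta_2\ge\dots\ge0$. By induction, $u_t\ge\Delta_t$. Also $u_t\in[\epsilon_1/\kappa,1]^n$, and $\langle u_t-\Delta_t,y\rangle\le2\epsilon_1$ on $P$.

Put $c_t=n^{-2\zeta}(\psi(u_{t+1})/\psi(u_t))^{1/\zeta}\in(0,1]$. Using $c_t\ge1+\ln c_t$ and $\psi(u_1)/\psi(u_{T+1})\le\kappa/\epsilon_1$,
$$\frac1T\sum_{t=1}^Tc_t\ge1-2\zeta\ln n-\frac{\ln(\kappa/\epsilon_1)}{\zeta T}\ge1-\frac\alpha2.$$

Let $D_t=f(OPT)-\mathbb E\bar f(Y_t)$. By Lemma 1(c), $\psi(u_{t+1})\ge\langle\Delta_{t+1},\mathbf 1_{OPT}\rangle\ge D_{t+1}$. Let $y_t^*$ be the exact maximizer in Step 3. Lemmas 1(b) and 5 give
$$D_t-D_{t+1}\ge s\langle\Delta_{t+1},y_t\rangle\ge s\big(\langle u_{t+1},y_t^*\rangle-3\epsilon_1\big)\ge s\,(c_tD_{t+1}-3\epsilon_1).$$
Thus $D_{T+1}\le f(OPT)\prod_t(1+sc_t)^{-1}+3\epsilon_1$. Since $s\le1/T\le\alpha/2$,
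$$\sum_t\ln(1+sc_t)\ge s\sum_tc_t-\frac s2\ge\Big(1-\frac\alpha4\Big)\Big(1-\frac\alpha2\Big)-\frac\alpha4\ge1-\alpha.$$
As $e^{\alpha-1}\le e^{-1}+\alpha$, we conclude that
$$\mathbb E\bar f(Y_{T+1})\ge(1-e^{-1}-\alpha)f(OPT)-3\epsilon_1.$$

Because $0\le f\le1$, each rounded set has value at least $\mathbb E\bar f(Y_{T+1})-\epsilon_1$ with probability at least $\epsilon_1/2$. So at least one of them does, with probability at least $1-\delta/4$.

Take $\mu=\epsilon_1^2/4$, and build a design by adding rounded sets until none of them is new. By Proposition 2, $\tilde O(R^2d/\epsilon^2)$ samples estimate all their values to within $\epsilon_1$, with probability at least $1-\delta/4$. The total additive loss is at most $6\epsilon_1\le\epsilon$.

Finally, $T=\tilde O(\alpha^{-2})$ and $1/\gamma=\tilde O(\alpha^{-3})$. So the calls to Lemma 2 take $\tilde O(R^2dm/(\alpha^8\epsilon^2))$ samples in total. The objective in Step 3 is strongly concave on $P$, with modulus at least $q\zeta\epsilon_1/\kappa$. The ellipsoid method therefore finds $y_t$ in polynomial time. ∎

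## C Appendix for Section 5

**Proof of Theorem 5.** Put
$$k=\min\{\kappa,\lfloor d/800\rfloor\},\qquad b=\lfloor d/k\rfloor\ge800,\qquad r=\lfloor\kappa/k\rfloor\ge\kappa/(2k).$$
The ground set consists of disjoint groups $U_{j,i}$ of size $r$, for blocks $j\in[k]$ and indices $i\in[b]$. Define
$$p_{j,i}(S)=\frac{|S\cap U_{j,i}|}r,\qquad a(S)=e^{-|S|/(20\kappa)},\qquad F_{j,i}(S)=\frac{1-(1-p_{j,i}(S))\,a(S)}{\sqrt d}.$$
Any remaining features are zero. A product of nonnegative, nonincreasing, supermodular functions has the same three properties. So each feature is monotone and submodular.

Draw $\theta$ uniformly from $[b]^k$. Give weight $10\epsilon\sqrt d/k$ to each feature $(j,\theta_j)$, and weight zero to the others. Then $\|w\|\le1$ and
$$f_\theta(S)=10\epsilon\Big(1-a(S)+\frac{a(S)}k\sum_jp_{j,\theta_j}(S)\Big).\tag{11}$$
The set $\bigcup_jU_{j,\theta_j}$ is feasible and has the optimal value $10\epsilon$. By assumption, the output $S$ therefore satisfies $\mathbb Ef_\theta(S)\ge\frac23\cdot4\epsilon$.

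Let $S_1,S_2,\dots$ be the sampled sets. Define the load of block $j$ as $\ell_j=\sum_t\sum_ip_{j,i}(S_t)\,a(S_t)^2$. On every run,
$$\sum_j\ell_j=\sum_t\frac{|S_t|}re^{-|S_t|/(10\kappa)}\le\frac{10\kappa N}{er}\le8kN,\qquad\sum_{j,i}p_{j,i}(S)\le2k.$$
Call block $j$ *light* if $\ell_j\le160N$ and $\sum_ip_{j,i}(S)\le40$. At most $k/10$ blocks are not light. Let $Y_j=p_{j,\theta_j}(S)$ if block $j$ is light, and $Y_j=0$ otherwise. Since $1-a(S)\le1/20$,
$$f_\theta(S)\le10\epsilon\Big(\frac3{20}+\frac1k\sum_jY_j\Big).\tag{12}$$

Fix $j$ and the other coordinates of $\theta$. Stop the algorithm just before any sample that would push $\ell_j$ above $160N$. Then $Y_j$ is determined by $\theta_j$ and the stopped run. Let $\mathbb P_\theta$ be the law of this run. Let $\mathbb P_0$ be its law when the $j$-th summand is deleted from (11).

The law $\mathbb P_0$ does not depend on $\theta_j$. So the mean of $Y_j$ under $\mathbb P_0$, averaged over $\theta_j$, is at most $40/b\le1/20$. By the chain rule and $p_{j,i}^2\le p_{j,i}$,
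$$\frac1b\sum_{\theta_j}\mathrm{KL}(\mathbb P_0\,\|\,\mathbb P_\theta)\le\frac{(10\epsilon/k)^2}{2R^2}\cdot\frac{160N}b=\frac{8000\,\epsilon^2N}{k^2bR^2}.$$

Suppose $N\le k^2bR^2/(1.6\cdot10^6\,\epsilon^2)$. By the inequalities of Pinsker and Jensen, the average total variation distance is at most $1/20$. Hence $\mathbb EY_j\le1/10$, and (12) gives $\mathbb Ef_\theta(S)\le\frac52\epsilon<\frac83\epsilon$. This is a contradiction. The theorem follows because $k^2b\ge kd/2$ and $k\ge\min\{\kappa,d/1600\}$. ∎

## D Technical Lemmas

**Proof of Lemma 1.** For a general matroid, $\bar F$ is the multilinear extension, and
$$\partial_j\bar F(x)=\mathbb E\big[F(\mathsf S(x)\cup\{j\})-F(\mathsf S(x)\setminus\{j\})\big].$$
Its pure second derivatives vanish, and its mixed second derivatives are expected second differences. This gives (a) and (b). For (c), use $\partial_j\bar f(x)\ge\mathbb E[f(\mathsf S(x)\cup\{j\})-f(\mathsf S(x))]$, sum over $j\in OPT$, and apply submodularity and monotonicity. Part (d) is randomized pipage rounding (Calinescu et al., 2011).

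For a cardinality constraint, let $S'$ and $S''$ be the sets formed by $\kappa-1$ and $\kappa-2$ slots. Differentiating one slot at a time gives
$$\partial_j\bar F=\mathbb E\big[F(S'\cup\{j\})-F(S')\big],$$
$$\partial_j\partial_{j'}\bar F=\tfrac{\kappa-1}\kappa\,\mathbb E\big[F(S''\cup\{j,j'\})-F(S''\cup\{j\})-F(S''\cup\{j'\})+F(S'')\big].$$
The second expression is zero when $\kappa=1$. For $f$ it is nonpositive, by submodularity if $j\ne j'$ and by monotonicity if $j=j'$. This gives (a) and (b). Summing the first expression over $OPT$ gives at least $f(OPT)-\mathbb Ef(S')\ge f(OPT)-\bar f(x)$, which is (c). For (d), take $\mathsf{Round}=\mathsf S$. ∎

**Proof of Proposition 2.** Adding a new set at least doubles $\det A$. So $2^{|\mathcal L|}\le(1+|\mathcal L|/(d\mu))^d$, which gives the length bound. Next,
$$\tilde w-w=-\mu A^{-1}w+A^{-1}\sum_{S\in\mathcal L}(\bar r_S-f(S))F(S).$$
The inner product of the first term with $v$ is at most $\sqrt\mu\,\|v\|_{A^{-1}}$ in absolute value. That of the second term is sub-Gaussian with variance proxy
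$$\frac{R^2}{N_0}\sum_{S\in\mathcal L}\big(v^TA^{-1}F(S)\big)^2\le\frac{R^2}{N_0}\|v\|_{A^{-1}}^2.$$
The sub-Gaussian tail bound completes the proof. ∎

**Lemma 6** (Hazan and Kale, 2012). Let a compact convex set have diameter $D$. There is a deterministic online algorithm that makes one linear optimization over the set per step and has regret $O(DGQ^{3/4})$ on every sequence of $Q$ linear rewards of norm at most $G$.
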